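# Essential Dynamics with a Variance Floor: Online Convergence from an Unstable Linear Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Martin's essential dynamics algorithm learns a model, predicts mean and covariance for a fixed number of steps from the present state, and takes one normalized policy gradient step per observation. We prove convergence to near optimal policies for linear mean dynamics, linear policies and quadratic costs, after one change: the predicted variance has a floor proportional to the expected squared size of the state and action. The initial policy may be unstable. Suppose the horizon is long enough and the step small enough, with thresholds polynomial in the problem data, the initial gain and the inverse floor. If the model estimates are bounded and eventually stay near a stabilizable model, then the policy becomes stabilizing and remains so *for every sequence of observed states*. If the states are bounded, it also becomes near optimal. We apply this to unknown, nearly linear plants with bounded noise. With resets and full rank noise, polynomially many interactions suffice. A controllable plant is learned on a single trajectory with no resets. An example shows that the guarantee for arbitrary states fails without the floor.

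## 1 Introduction

Martin [11] proposed an online method for policy search with continuous states and actions. After each observation it updates a model, computes a limited horizon value from the present state, and moves the policy a short distance along the gradient. In simulation it learned to ride a bicycle after 40 to 60 falls. The theorems in [11] bound the error in the value of a fixed policy. They do not say whether the search finds a good one.

This is difficult even for linear systems. The usual theory of policy gradient [4] needs a stabilizing initial policy and a fixed objective, averaged over initial states that span the state space. Martin's algorithm has neither. Its objective is computed from one state and changes at every step, and a step that helps from one state can hurt from another. The policy also determines which states are seen, and the model changes along the way.

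This paper shows that one extra term in the covariance update removes these difficulties for linear models. With that term, whenever the policy is unstable or nearly so, the gradients computed from *all* states point in almost the same direction. They therefore share a Lyapunov function, and the proof of stabilization needs no assumption on where the states come from.

Section 2 describes the algorithm and the idea. Section 3 proves convergence for arbitrary state sequences and shows that the floor cannot simply be removed. Section 4 adds a model estimator and treats unknown plants, with and without resets. Section 5 compares the results with earlier work.

## 2 Overview of the Algorithm

The state is $s\in\mathbb R^d$, the action is $a\in\mathbb R^m$, and $z=(s,a)$. The cost, or negative shaping reward, is $s^TQs+a^TRa$ with $Q,R\succeq0$. A policy is a gain $K$, giving the action $Ks$. Write

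$$E=\begin{bmatrix}I\\K\end{bmatrix},\qquad Q_K=Q+K^TRK .$$

A *model* $\theta=(A,B,N,W)$ predicts the mean and covariance of the next state as

$$\mu(s,a)=As+Ba,\qquad \nu(s,a)=W+N(zz^T).$$

Here $N$ is a linear map on symmetric matrices that preserves positive semidefiniteness. It may describe real multiplicative noise. It may also be an artificial *floor* $N(Z)=\varepsilon\,\mathrm{tr}(Z)I$, as in Section 4.

> At time $t$, in state $s_t$, with gain $K=K_t$:
>
> 1. Update the model, obtaining $\theta_t=(A,B,N,W)$.
> 2. Set $\tilde s=s_t$, $\Sigma=0$, $V=0$ and $M=A+BK$.
> 3. Repeat $n$ times:
>    - $V\leftarrow V+\tilde s^TQ_K\tilde s+\mathrm{tr}(Q_K\Sigma)$
>    - $\Sigma\leftarrow M\Sigma M^T+\nu(\tilde s,K\tilde s)+N(E\Sigma E^T)$
>    - $\tilde s\leftarrow M\tilde s$
> 4. With $g=\partial V/\partial K$, set $K_{t+1}=K_t-\alpha\,g/(\beta+\|g\|)$.

Figure 1: The algorithm. The horizon $n$ and the numbers $\alpha,\beta>0$ are constant.

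Step 4 is the update rule of [11], and we take the discount factor to be 1. The term $N(E\Sigma E^T)$ is absent from [11], where $\nu$ is evaluated only at the mean. Including it averages $\nu$ over the predicted state, as [11] already does for the reward. The predicted moments are then exact for the model.

The second moment of the predicted state evolves by $Y\mapsto L_K(Y)+W$ for a linear map $L_K$. Because of the floor, $L_K$ sends every nonzero positive semidefinite matrix to a well conditioned positive definite one. It therefore has one dominant eigenvalue $\rho(K)$, and the rollout soon forgets the direction of its initial state.

The contribution of that state to the cost after $k$ steps is roughly a positive multiple of $\rho(K)^k$. Differentiation brings down a factor $k$. If $\rho(K)$ is near 1 or above it, large values of $k$ dominate, and $g$ is almost a positive multiple of $\nabla\rho$. This drives the policy into the stable region and keeps it there. Inside that region, $g$ is close to $n$ times the gradient of the average cost, which then leads the policy to the optimum.

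## 3 Derivation of the Convergence Guarantees

We use the Frobenius inner product and norm on matrices, and the induced norm on linear maps. A star on a map denotes its adjoint. For a model $\theta$, define

$$F(Z)=[A\ B]Z[A\ B]^T+N(Z),\qquad L_K(Y)=F(EYE^T).$$

Let $\rho_\theta(K)$ be the spectral radius of $L_K$. The gain is *stabilizing*, in mean square, if $\rho_\theta(K)<1$. Its long run average cost is then

$$J_\theta(K)=\sum_{k\ge0}\langle Q_K,L_K^kW\rangle .$$

The value computed in Figure 1 is

$$V=\sum_{k<n}\langle Q_K,L_K^kY_k\rangle,\qquad Y_k=s_ts_t^T+(n-1-k)W. \tag{1}$$

Fix $\Gamma\ge2$ such that $d,m,\beta,\|Q\|,\|R\|,\|K_0\|\le\Gamma$ and $\mathrm{tr}\,Q\ge1/\Gamma$. This allows a singular $Q$ and $R=0$. Call a model *$\Gamma$-bounded* if, for all $Z\succeq0$,

$$\Gamma^{-1}\mathrm{tr}(Z)I\preceq F(Z)\preceq\Gamma\,\mathrm{tr}(Z)I,\qquad \Gamma^{-1}I\preceq W\preceq\Gamma I. \tag{2}$$

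The first inequality is what the floor provides. Call the model *$\Gamma$-stabilizable* if $\rho_\theta(K^\circ)\le1-1/\Gamma$ for some $K^\circ$, which the algorithm need not know. The distance between two models is $\|F-F'\|+\|W-W'\|$.

The first theorem concerns stability, the second optimality, and the third the role of the floor. In the first two, $C_1$ is $\Gamma$ raised to a sufficiently large absolute power.

**Theorem 1** *Let $n\ge C_1$ and $\alpha\le1/C_1$. Run Figure 1 on any sequence of states $s_t$ and any sequence of $\Gamma$-bounded models $\theta_t$.*

*(a) For all $t$, $\|K_t\|\le2\Gamma^5+1$.*

*(b) Suppose that for $t\ge t_0$ every $\theta_t$ is within $\delta\le1/C_1$ of a fixed $\Gamma$-bounded, $\Gamma$-stabilizable model $\theta=(A,B,N,W)$. Then*

$$\rho_\theta(K_t)\le1-1/C_1\qquad\text{for all }t\ge t_0+C_1/\alpha .$$

*For these $t$ there are also norms $|\cdot|_t$, within a factor $C_1$ of the Euclidean norm, such that $|(A+BK_t)x|_{t+1}\le(1-1/C_1)|x|_t$ for all $x$.*

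**Theorem 2** *Under the hypotheses of Theorem 1(b), $J_\theta$ has a unique minimizer $K_\theta$ among stabilizing gains. Suppose also that $|s_t|\le\varrho$ for all $t\ge t_1$, where $t_1\ge t_0+C_1/\alpha$. Put*

$$r=\alpha+\delta+(1+\varrho^2)/n .$$

*Then for all $t\ge t_1+C_1/\alpha$,*

$$\|K_t-K_\theta\|\le C_1r,\qquad J_\theta(K_t)-J_\theta(K_\theta)\le C_1r^2 .$$

**Theorem 3** *Take the fixed model and cost*

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad N=0,\quad W=I,\quad Q=\mathrm{diag}(1,0),\quad R=0 .$$

*Let $K_0=[2\ \ 1]$, so that $A+BK_0$ has eigenvalues $2$ and $-1$. For every sufficiently large $n$ there is a state $s$ such that the sequence $s_t\equiv s$ leaves $K_t=K_0$ forever, whatever $\alpha$ and $\beta$ are.*

**Proof:** We begin with two lemmas. Until the end of the proof of Theorem 2, $C$ and $1/c$ denote positive numbers bounded by absolute powers of $\Gamma$. They may change from line to line, and never depend on $n$, $\alpha$, $\delta$ or the states. The symbol $O(x)$ denotes a quantity of norm at most $Cx$.

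Let $\mathcal B=\{K:\|K\|\le2\Gamma^5+1\}$. For a matrix $H$ acting on $z=(s,a)$, write $H^{as}$ and $H^{aa}$ for its two lower blocks.

**Lemma 1** *For a $\Gamma$-bounded model and any $K$, we have $\rho(K)\ge\|K\|^2/\Gamma^3$. For $K\in\mathcal B$, the following hold with $L=L_K$.*

*(i) We have $c\le\rho\le C$. There are matrices $X,P$ between $cI$ and $CI$ with $LX=\rho X$, $L^*P=\rho P$ and $\mathrm{tr}X=\langle P,X\rangle=1$. For every symmetric $Y$,*

$$\rho^{-k}L^kY=\langle P,Y\rangle X+O(e^{-ck}\|Y\|). \tag{3}$$

*(ii) The first and second derivatives of $\rho$ and $P$ with respect to $(K,F)$ are $O(1)$.*

*(iii) If $\|K\|\ge2\Gamma^5$, then $\langle\nabla\rho,K\rangle\ge c$.*

*(iv) If the model is $\Gamma$-stabilizable and $\rho(K)\ge1-1/(2\Gamma)$, then $\|\nabla\rho\|\ge c$.*

**Proof of Lemma 1:** Apply Brouwer's theorem to $Y\mapsto LY/\mathrm{tr}(LY)$ on the positive semidefinite matrices of trace 1. This gives an eigenvector $X$. By (2) its condition number is at most $\Gamma^2$, so $X\succeq I/(d\Gamma^2)$. Every symmetric matrix lies between two multiples of $X$, and $L$ preserves order. Hence the eigenvalue of $X$ is the spectral radius, and

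$$\rho=\mathrm{tr}\,F(EXE^T)\ge(d/\Gamma)\,\mathrm{tr}(KXK^T)\ge\|K\|^2/\Gamma^3 .$$

(i) For $K\in\mathcal B$ and $Y\succeq0$, both $LY$ and $L^*Y$ lie between $c\,\mathrm{tr}(Y)I$ and $C\,\mathrm{tr}(Y)I$. The same fixed point argument gives $P$, and the stated bounds follow. For a small enough $c_0\ge1/C$, the map

$$T(Y)=\rho^{-1}LY-c_0\langle P,Y\rangle X$$

preserves positive semidefiniteness. It satisfies $\langle P,TY\rangle=(1-c_0)\langle P,Y\rangle$. Splitting $Y$ into positive and negative parts gives $\|T^k\|\le C(1-c_0)^k$. On the invariant subspace $\langle P,Y\rangle=0$ we have $T=L/\rho$. Applying this to $Y-\langle P,Y\rangle X$ proves (3).

(ii) By (3), a circle of radius $c$ about $\rho$ separates this simple eigenvalue from the rest of the spectrum, and the resolvent is $O(1)$ on the circle. Both facts persist under complex perturbations of $L$ of norm at most some $c$. The eigenvalue and its spectral projection $\Pi$ are therefore analytic and bounded for these perturbations. Since $P=\Pi^*(I)$, Cauchy's estimates give (ii).

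(iii) Put $H=F^*(P)$. By (2), $H$ lies between $\Gamma^{-1}\mathrm{tr}(P)I$ and $\Gamma\,\mathrm{tr}(P)I$. The formula $\partial\rho=\langle P,(\partial L)X\rangle$ gives

$$\nabla\rho=2(H^{as}+H^{aa}K)X .$$

Divide $H$ and $X$ by their largest eigenvalues, which are at least $c$. The resulting matrices lie between $\Gamma^{-2}I$ and $I$. Thus, for $\|K\|\ge2\Gamma^5$,

$$\langle\nabla\rho,K\rangle\ge c\big(\Gamma^{-4}\|K\|^2-\sqrt d\,\|K\|\big)\ge c .$$

(iv) The first assertion of the lemma puts $K^\circ$ in $\mathcal B$. Let $X^\circ$ be its eigenvector. The function $K'\mapsto\langle P,L_{K'}X^\circ\rangle$ is a convex quadratic, because $H$ and $X^\circ$ are positive definite. Its gradient at $K$ is $(\nabla\rho)X^{-1}X^\circ$. By convexity,

$$(\rho(K)-\rho(K^\circ))\langle P,X^\circ\rangle\le\langle(\nabla\rho)X^{-1}X^\circ,K-K^\circ\rangle\le C\|\nabla\rho\| .$$

The left side is at least $c$. ■

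**Lemma 2** *Take a $\Gamma$-bounded model, a gain $K\in\mathcal B$, and an integer $h\ge1$ with $n\ge3h$ and $\rho(K)\ge1-1/(4h)$. For every state there is a number $\lambda\ge ch$ such that*

$$g=\lambda\big(\nabla\rho+O(1/h)\big). \tag{4}$$

*The constants do not depend on $h$.*

**Proof of Lemma 2:** For $Y\succeq0$, differentiation in $K$ gives

$$\partial\langle Q_K,L^kY\rangle=\langle\partial Q_K,L^kY\rangle+\sum_{i<k}\big\langle(L^*)^{k-1-i}Q_K,(\partial L)L^iY\big\rangle .$$

By (3) and its adjoint, the $i$th summand is

$$\rho^{k-1}\Big[\langle Q_K,X\rangle\langle P,Y\rangle\,\partial\rho+O\big((e^{-ci}+e^{-c(k-1-i)})\,\mathrm{tr}Y\big)\Big].$$

The errors are summable in $i$, so

$$\nabla\langle Q_K,L^kY\rangle=k\rho^{k-1}\langle Q_K,X\rangle\langle P,Y\rangle\nabla\rho+O(\rho^k\,\mathrm{tr}Y). \tag{5}$$

Put $p_k=\rho^k\,\mathrm{tr}Y_k$ for $k<n$. Since $\langle Q_K,X\rangle\ge c$, equations (1) and (5) give

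$$g=\lambda\nabla\rho+O\Big(\sum_kp_k\Big),\qquad\lambda\ge c\sum_kk\,p_k .$$

We have $\rho^h\ge3/4$, and $\mathrm{tr}Y_{k+h}\ge\frac12\mathrm{tr}Y_k$ for $k<h$. Hence $p_{k+h}\ge\frac38p_k$ for these $k$. At least a quarter of the total weight therefore lies on $k\ge h$, so $\lambda\ge ch\sum_kp_k$. Finally, $\sum_kp_k\ge(n-1)\,\mathrm{tr}W\ge c$. ■

**Proof of Theorem 1:** Choose an integer $h$ with $\Gamma\le h\le C$, large enough that $\lambda\ge1$ in (4) and that the error in (4) is small compared with the lower bounds in Lemma 1(iii) and (iv). The thresholds on $n$, $\alpha$ and $\delta$ are chosen after $h$.

(a) Each step has length at most $\alpha\le1$. So we need only consider $K_t\in\mathcal B$ with $\|K_t\|\ge2\Gamma^5$. There $\rho_{\theta_t}(K_t)\ge1$. Lemmas 1 and 2 give $\langle g,K_t\rangle\ge c\lambda$ and $\beta+\|g\|\le C\lambda$. Thus, for small $\alpha$,

$$\|K_{t+1}\|^2\le\|K_t\|^2-c\alpha+\alpha^2\le\|K_t\|^2 .$$

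(b) Let $t\ge t_0$, and suppose $\rho_\theta(K_t)\ge1-1/(8h)$. The pairs $(F,W)$ satisfying (2) form a convex set, and the proof of Lemma 1(ii) uses only (2). Hence replacing $\theta$ by $\theta_t$ changes $\rho$ and $\nabla\rho$ by $O(\delta)$. For small $\delta$, Lemma 2 applies to $\theta_t$ and yields

$$g=\lambda\big(\nabla\rho_\theta(K_t)+O(1/h+\delta)\big).$$

Lemma 1(iv) gives $\langle\nabla\rho_\theta(K_t),g\rangle\ge c\lambda$, while $\beta+\|g\|\le C\lambda$. Taylor's formula then gives, for small $\alpha$,

$$\rho_\theta(K_{t+1})\le\rho_\theta(K_t)-c\alpha .$$

If instead $\rho_\theta(K_t)<1-1/(8h)$, one step raises $\rho_\theta$ by at most $C\alpha\le1/(16h)$. Since $\rho_\theta(K_{t_0})\le C$, it follows that

$$\rho_\theta(K_t)\le1-1/(16h)\qquad\text{for all }t\ge t_0+C/\alpha . \tag{6}$$

For the last assertion, let $P_t$ be the matrix $P$ for $\theta$ and $K_t$, and put $|x|_t^2=x^TP_tx$. Because $N^*$ preserves positive semidefiniteness,

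$$(A+BK_t)^TP_t(A+BK_t)\preceq L_{K_t}^*P_t=\rho_\theta(K_t)P_t .$$

Lemma 1 gives $P_{t+1}\preceq(1+C\alpha)P_t$. Combining these with (6) proves the contraction for small $\alpha$. ■

**Proof of Theorem 2:** Write $J=J_\theta$. We first establish gradient domination, following [4, 6].

All stabilizing gains lie in $\mathcal B$. Since $cX\preceq W\preceq CX$,

$$\frac{c}{1-\rho(K)}\le J(K)\le\frac{C}{1-\rho(K)} .$$

So $J$ attains its minimum at some stabilizing $K_\theta$. Comparison with $K^\circ$ gives $\rho(K_\theta)\le1-c$.

For stabilizing $K$, put

$$\Sigma_K=\sum_kL_K^kW,\qquad U_K=\sum_k(L_K^*)^kQ_K,$$

$$H_K=\mathrm{diag}(Q,R)+F^*(U_K),\qquad G_K=H_K^{as}+H_K^{aa}K .$$

Both $\Sigma_K$ and $H_K$ are at least $cI$. Both are $O(1)$ when $\rho(K)\le1-c$.

Let $K'=K+\Delta$ also be stabilizing. Substituting $W=\Sigma_{K'}-L_{K'}\Sigma_{K'}$ in $J(K)=\langle U_K,W\rangle$ gives

$$\begin{aligned}J(K')-J(K)&=\langle Q_{K'}+L_{K'}^*U_K-U_K,\Sigma_{K'}\rangle\\&=\mathrm{tr}\big[(2\Delta^TG_K+\Delta^TH_K^{aa}\Delta)\Sigma_{K'}\big].\end{aligned} \tag{7}$$

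In particular $\nabla J=2G_K\Sigma_K$, so $G_{K_\theta}=0$. Use (7) first from $K_\theta$ to $K$, then from $K$ to $K_\theta$. We obtain

$$c\|K-K_\theta\|^2\le J(K)-J(K_\theta)\le C\|\nabla J(K)\|\,\|K-K_\theta\| .$$

This proves uniqueness. Put $u(K)=(J(K)-J(K_\theta))^{1/2}$. For gains satisfying (6), these bounds and (7) give

$$c\|K-K_\theta\|\le u(K)\le C\|K-K_\theta\|,\qquad\|\nabla J(K)\|\ge c\,u(K). \tag{8}$$

Now let $t\ge t_1$. For small $\alpha$ and $\delta$, the spectral radius is at most $1-c$ along the segments from $K_t$ to $K_{t+1}$ and from $\theta$ to $\theta_t$. There $(I-L)^{-1}=O(1)$, so $J$ has bounded second derivatives in the gain and the model.

By (5), $\nabla\langle Q_K,L^kY\rangle=O((k+1)e^{-ck}\,\mathrm{tr}Y)$. Comparing (1) with the series for $nJ_{\theta_t}$ gives

$$g=n\nabla J_{\theta_t}(K_t)+O(1+\varrho^2)=n\big(\nabla J(K_t)+O(r)\big).$$

Suppose $u(K_t)\ge C_2r$, where $C_2$ is a large enough power of $\Gamma$. By (8), the error in the last bracket is at most $\|\nabla J\|/2$, and $n\|\nabla J\|\ge\beta$. Hence

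$$J(K_{t+1})\le J(K_t)-\tfrac15\alpha\|\nabla J(K_t)\|+C\alpha^2\le J(K_t)-c\alpha\,u(K_t).$$

So $u$ decreases by at least $c\alpha$.

If $u(K_t)<C_2r$, then (8) and the bound on the step length give $u(K_{t+1})\le Cr$. Since $u(K_{t_1})\le C$, we have $u(K_t)\le Cr$ for all $t\ge t_1+C/\alpha$. Both conclusions follow. ■

**Proof of Theorem 3:** Here $O(\cdot)$ has absolute constants. The part of $V$ that depends on $s$ is $\sum_{k<n}y_k^2$, where $y_k$ is the first coordinate of $(A+BK)^ks$.

Near $K_0$, use the two eigenvalues of $A+BK$ as coordinates for $K$. At $K_0$ we can write $y_k=p\,2^k+q(-1)^k$, where $(p,q)$ are linear coordinates for $s$. With $y_0$ and $y_1$ held fixed, the derivatives of $y_k$ with respect to the two eigenvalues are

$$p\Big(k2^{k-1}-\frac{2^k-(-1)^k}{3}\Big),\qquad q\Big(k(-1)^{k-1}-\frac{2^k-(-1)^k}{3}\Big).$$

The gradient of $\sum y_k^2$ is therefore

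$$\Phi(p,q)=2\big(p(a_1p+a_2q),\ q(b_1p+b_2q)\big),$$

where summing the geometric series gives

$$a_1=\frac{4^n(n-2)}6+O(2^n),\qquad a_2=-\frac{(-2)^n(n-4/3)}6+O(n),$$

$$b_1=-\frac{4^n}9+O(n2^n),\qquad b_2=\frac{(-2)^n}9+O(n^2).$$

Use the projective coordinate $(-2)^np/q$. The first component of $\Phi$ vanishes at $0$ and at $\frac{n-4/3}{n-2}+O(2^{-n})$. The second vanishes at $1+O(n^22^{-n})$ and at $\infty$.

For large $n$ these four zeros are simple and alternate. As the unit vector $(p,q)$ turns through an angle $\pi$, the point $\Phi(p,q)$ thus winds once around the origin. By homogeneity, $\Phi$ maps onto $\mathbb R^2$. Choose $s$ so that $\Phi$ cancels the gradient of the part of $V$ that does not depend on $s$. Then $g=0$. ■

In Theorem 1 the states may be unbounded and chosen by an adversary. They may come from another controller, as in the "learning by watching" suggested in [11]. The model estimates need not converge or change slowly, and the tolerated model error does not shrink as the horizon grows.

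## 4 Application to Unknown Plants

We now close the loop. From state $s_t$ and action $a_t$, the plant produces an observed successor

$$s_t^+=As_t+Ba_t+f_t+w_t,\qquad|f_t|\le\omega(1+|s_t|+|a_t|).$$

The matrices $A,B$ are unknown. The term $f_t$ is any nonanticipating nonlinearity or disturbance, and its bound is needed only along the run. The noise satisfies $|w_t|\le1$ and has mean zero given the history and the current action.

In this section $Q,R\succ0$ and $(A,B)$ is stabilizable. Let $K_{\rm LQ}$ be the optimal linear quadratic gain for $(A,B,Q,R)$, and let $U$ be the stabilizing solution of the Riccati equation. Fix $b\ge2$ bounding

$$d,\ m,\ \beta,\ \|K_0\|,\ \|[A\ B]\|,\ \|Q\|,\ \|R\|,\ \|Q^{-1}\|,\ \|R^{-1}\|,\ \mathrm{tr}\,U .$$

Put $\ell_t=1+|s_t|$. The learner takes the action

$$a_t=K_ts_t+\sigma\ell_t\eta_t,$$

where $\eta_t$ is a fresh vector of independent uniform signs and $0<\sigma\le1$. It forms the normalized least squares estimate

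$$\Theta_t=\Big(\sum_{j<t}s_j^+z_j^T/\ell_j^2\Big)(I+S_t)^{-1},\qquad S_t=\sum_{j<t}z_jz_j^T/\ell_j^2 .$$

The mean part of $\theta_t$ is the projection of $\Theta_t$ onto the ball of radius $b$. The variance part is fixed at $W=I$ and $N(Z)=\varepsilon\,\mathrm{tr}(Z)I$. The policy is updated by Figure 1 from the first step.

The first theorem treats falls and resets. The second treats one uninterrupted trajectory.

**Theorem 4** *Let $\varrho\ge1$ and $|s_0|\le\varrho$. If $|s_t^+|\le\varrho$, set $s_{t+1}=s_t^+$. Otherwise the plant falls, and $s_{t+1}$ is drawn afresh from a distribution on the unit ball with second moment at least $I/b$. Assume that the conditional covariance of $w_t$ is at least $I/b$.*

*Given $\zeta,p\in(0,1)$, take $\varepsilon=\zeta^2/(8b^4)$ and $\sigma=\zeta$. Let $C_3$ be a sufficiently large absolute power of $b\varrho/\zeta$, and suppose $n\ge C_3$ and $\alpha,\omega\le1/C_3$. Then, with probability at least $1-p$,*

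$$\|K_t-K_{\rm LQ}\|\le\zeta\qquad\text{for all }t\ge T=C_3\big(1/\alpha+\log(1/p)\big).$$

*If $\varrho$ and $1/\zeta$ exceed a suitable absolute power of $b$, then on this event there is at most one fall after time $T$.*

**Theorem 5** *Suppose $(A,B)$ is controllable and $s_{t+1}=s_t^+$ at every step. For each $\zeta>0$ there are $\varepsilon,\sigma>0$ and $C_4$, depending only on $A,B,Q,R,b$ and $\zeta$, with the following property. If $n\ge C_4$ and $\alpha,\omega\le1/C_4$, then from every initial state, almost surely,*

$$\limsup_t\|K_t-K_{\rm LQ}\|\le\zeta,\qquad\limsup_t|s_t-\bar s_t|\le\zeta .$$

*Here $\bar s_{t+1}=(A+BK_{\rm LQ})\bar s_t+w_t$ is the optimally controlled linear plant driven by the same noise.*

**Proof:** Three facts are used in both proofs.

*The bias of the floor.* Take $\varepsilon\le1/(2b^2)$ and $\Gamma=1/\varepsilon$. Every estimated model is $\Gamma$-bounded, so Theorem 1(a) bounds $K_t$ at all times. In particular, $z_t/\ell_t$ is bounded. Let $\theta$ be the model with the true $A,B$ and the learner's $W,N$.

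At $K=K_{\rm LQ}$ put $M=A+BK$, $\Sigma=\sum_kM^k(M^k)^T$ and $\tau=\mathrm{tr}(E\Sigma E^T)$. Then $\tau\le b\,\mathrm{tr}U\le b^2$, and

$$L_K\Sigma=\Sigma-(1-\varepsilon\tau)I\preceq\big(1-1/(2b^2)\big)\Sigma .$$

Thus $\theta$ is $\Gamma$-stabilizable, and $J_\theta(K_{\rm LQ})=\mathrm{tr}U/(1-\varepsilon\tau)\le\mathrm{tr}U+2\varepsilon b^3$.

Removing the floor only lowers the cost. Identity (7) for the model without a floor therefore gives $J_\theta(K_\theta)\ge\mathrm{tr}U+\|K_\theta-K_{\rm LQ}\|^2/b$. Hence

$$\|K_\theta-K_{\rm LQ}\|^2\le2\varepsilon b^4. \tag{9}$$

*The model error.* We have

$$\Theta_t-[A\ B]=\Big(\sum_{j<t}(f_j+w_j)z_j^T/\ell_j^2-[A\ B]\Big)(I+S_t)^{-1}. \tag{10}$$

Each term containing $f_j$ is bounded by a constant times $\omega$. The terms containing $w_j$ are bounded martingale differences. Projection does not increase the error.

*Behavior near the optimal gain.* If $\|K_t-K_{\rm LQ}\|,\sigma,\omega\le\zeta\le1$, then

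$$s_t^+=(A+BK_{\rm LQ})s_t+w_t+e_t,\qquad|e_t|\le b^{O(1)}\zeta\,\ell_t . \tag{11}$$

Also $I/b\preceq U\preceq bI$, and $A+BK_{\rm LQ}$ contracts the norm $(x^TUx)^{1/2}$ by a factor $1-1/(2b^2)$. If $1/\zeta$ exceeds a suitable power of $b$, this contraction absorbs the part of $e_t$ proportional to $|s_t|$.

A trajectory obeying (11) from the unit ball then stays within radius $b^{O(1)}$. A trajectory from any other point eventually does so. Subtracting the equation for $\bar s_t$ gives $\limsup|s_t-\bar s_t|\le b^{O(1)}\zeta$.

**Proof of Theorem 4:** Here $C$ and $1/c$ are bounded by absolute powers of $b\varrho/\zeta$.

For a unit vector $v$, the variable $v^Tw_t$ is bounded by 1 and has conditional mean zero and variance at least $1/b$. Its positive and negative parts each have conditional mean at least $1/(2b)$. Each part is therefore at least $1/(4b)$ with probability at least $1/(4b)$. For small $\omega$, it follows that $|v^Ts_t^+|\ge c$ with conditional probability at least $c$.

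On that event either $s_{t+1}=s_t^+$, or the state is drawn from the reset distribution. In both cases we conclude that the conditional second moment of $s_{t+1}$ is at least $cI$.

For a unit vector $v=(v_s,v_a)$, the conditional mean of $(v^Tz_{t+1})^2$ is consequently at least

$$\max\big\{\sigma^2|v_a|^2,\ c|v_s|^2-C|v_a|^2\big\}\ge c .$$

Apply Azuma's inequality entrywise to $S_t$ and to the noise sum in (10), with a union bound over $t$. With probability at least $1-p$, for all $t\ge C\log(2/p)$,

$$S_t\succeq ctI,\qquad\|\Theta_t-[A\ B]\|\le C\Big(\omega+\sqrt{\log(2t/p)/t}\Big).$$

Take $\delta=\zeta/(6C_1)$. For small $\omega$, the models are within $\delta$ of $\theta$ from a time $t_0\le C\log(2/p)$ onward. Choose $C_3$ so that $\alpha$ and $(1+\varrho^2)/n$ are also at most $\delta$.

Theorem 2 gives $\|K_t-K_\theta\|\le\zeta/2$ for $t\ge T$, and (9) gives $\|K_\theta-K_{\rm LQ}\|\le\zeta/2$. Under the last hypothesis of the theorem, (11) shows that an episode beginning after $T$ never ends. ■

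**Proof of Theorem 5:** By (11), it suffices to prove that $\|K_t-K_{\rm LQ}\|\le\zeta$ eventually, with $\sigma,\omega\le\zeta$, for every small $\zeta$. Fix $\varepsilon=\zeta^2/(8b^4)$. Constants may now depend on the plant and on $\varepsilon$, but not on $\sigma,\alpha,\omega$ or $n$.

We show that the data remain informative even while the state grows. Let $\mathrm E_t$ condition on the history just before $\eta_t$ is drawn. Let $E$ and $M$ refer to $K_t$ and the true plant.

For $0\le i\le d$ we have $\ell_{t+i}\le C\ell_t$ and $\|K_{t+i}-K_t\|\le d\alpha$. Expand the dynamics over these steps with the gain frozen at $K_t$. Freezing the gain and omitting $f$ causes an error $O((\alpha+\omega)\ell_t)$. The noises and the later exploration terms are conditionally orthogonal to $\eta_t$. Hence

$$\mathrm E_t[z_t\eta_t^T]=\sigma\ell_t\begin{bmatrix}0\\I\end{bmatrix},$$

$$\mathrm E_t[z_{t+i}\eta_t^T]=\sigma\ell_tEM^{i-1}B+O((\alpha+\omega)\ell_t),\qquad1\le i\le d .$$

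Feedback preserves controllability, so the matrix

$$\left[\ \begin{bmatrix}0\\I\end{bmatrix}\quad EB\quad EMB\quad\cdots\quad EM^{d-1}B\ \right]$$

has full row rank. By compactness, its smallest singular value is at least $c$ for $K_t\in\mathcal B$. The coordinates of $\eta_t$ are orthonormal. When $\alpha+\omega$ is a small enough multiple of $\sigma$, Bessel's inequality therefore gives

$$\sum_{i=0}^d\mathrm E_t\big[z_{t+i}z_{t+i}^T/\ell_{t+i}^2\big]\succeq c\sigma^2I .$$

Apply the strong law for bounded martingale differences to blocks of length $d+1$. Almost surely, $S_t\succeq c\sigma^2tI$ for all large $t$. The same law makes the noise sum in (10) equal to $o(t)$. Thus, from some finite random time, the models are within $\delta=C\omega/\sigma^2+\alpha$ of $\theta$.

Theorem 1 is deterministic, so it applies to each such sample path once $\delta\le1/C_1$. For all large $t$ it gives

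$$|s_{t+1}|_{t+1}\le(1-1/C_1)|s_t|_t+C(\sigma+\omega)\ell_t+C .$$

For small $\sigma$ and $\omega$, the state is eventually bounded by a constant $\varrho$ independent of $\sigma,\alpha,\omega$ and $n$. Theorem 2 then gives, for all large $t$,

$$\|K_t-K_\theta\|\le C\big(\alpha+\omega/\sigma^2+1/n\big).$$

Choose $\sigma$ first. Then choose $C_4$ so that all the smallness conditions hold and the last bound is at most $\zeta/2$. Equation (9) completes the proof. ■

## 5 Discussion

Fazel et al. [4] proved global convergence of policy gradient for the linear quadratic regulator from a stabilizing gain, and Gravell et al. [6] extended this to multiplicative noise. Perdomo et al. [12] removed the need for a stabilizing gain by solving a sequence of problems with increasing discount factors. Zhang and Başar [13] did so by optimizing one time step after another, backwards. These two methods are model free, but they use a simulator that can be restarted from a spanning distribution of states. The present algorithm learns a model, keeps one horizon and one policy throughout, and uses whichever state it is given.

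Among online methods, the closest are the policy gradient adaptive controller of Zhao et al. [14], which starts from a stabilizing gain, and the policy selection method of Lin et al. [9], which assumes contractive policies. To our knowledge, Theorem 5 is the first guarantee for a controller that takes one policy gradient step per observation, from the present state, on an unknown plant with neither resets nor an initial stabilizing gain. Globally stable adaptive controllers that solve a design problem for the estimated model have long been known [5, 8], and normalizing the estimator is a standard device from that literature. Liu [10] showed that gradient flows with rank deficient initial states can reach the stability boundary. Theorem 3 exhibits a related difficulty at a finite horizon.

The tools also have precedents. Lemma 1(i) is Perron–Frobenius theory for a cone [1], proved by Doeblin's argument. Equation (7) is the cost difference identity of [4, 6]. Artificial multiplicative noise has been used for robustness to model error [7], and PILCO [3] propagates a state dependent predictive variance. The new observation is Lemma 2, which turns such a variance into a common Lyapunov function for all the objectives that the online algorithm can encounter.

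The results have limits. Models and policies are linear, and the plants in Section 4 are nearly linear with bounded noise. The polynomial exponents have not been optimized. The constants in Theorem 5 depend on controllability and are not claimed to be polynomial. The state may become very large before it settles, as is unavoidable in general without resets [2]. Finally, the bicycle experiment in [11] dropped the variance altogether, so these theorems do not cover that experiment as it was run. Theorem 3 uses an imposed state sequence, and does not show that the original algorithm fails on its own trajectories.

## Conclusion

For linear models, a variance floor makes the limited horizon gradients from all states nearly agree whenever the policy is close to instability or beyond it. With a long enough horizon, a small enough step and an accurate enough model, the essential dynamics update then stabilizes the policy on any state sequence, and makes it near optimal on bounded ones. Under the assumptions of Section 4, this gives learning in polynomially many interactions with resets, and learning on a single trajectory without them.

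## References

[1] Birkhoff, G. (1957) Extensions of Jentzsch's theorem. *Transactions of the AMS*, **85**, pp. 219-227.

[2] Chen, X. & Hazan, E. (2021) Black-box control for linear dynamical systems. In *Conf. on Learning Theory*.

[3] Deisenroth, M. P. & Rasmussen, C. E. (2011) PILCO: A model-based and data-efficient approach to policy search. In *Proc. Intl. Conf. on Machine Learning*.

[4] Fazel, M., Ge, R., Kakade, S. M. & Mesbahi, M. (2018) Global convergence of policy gradient methods for the linear quadratic regulator. In *Proc. Intl. Conf. on Machine Learning*, pp. 1467-1476.

[5] Goodwin, G. C. & Sin, K. S. (1984) *Adaptive Filtering Prediction and Control*. Prentice-Hall.

[6] Gravell, B., Mohajerin Esfahani, P. & Summers, T. (2021) Learning optimal controllers for linear systems with multiplicative noise via policy gradient. *IEEE Transactions on Automatic Control*, **66**(11).

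[7] Gravell, B. & Summers, T. (2020) Robust learning-based control via bootstrapped multiplicative noise. In *Learning for Dynamics and Control*.

[8] Guo, L. (1996) Self-convergence of weighted least-squares with applications to stochastic adaptive control. *IEEE Transactions on Automatic Control*, **41**(1).

[9] Lin, Y. et al. (2023) Online adaptive policy selection in time-varying systems: No-regret via contractive perturbations. In *Advances in Neural Information Processing Systems*.

[10] Liu, K. (2026) Boundary collisions and weak excitation in LQR policy-gradient flows. arXiv:2610.00297.

[11] Martin, M. C. (2003) The essential dynamics algorithm: Essential results. MIT AI Memo 2003-014.

[12] Perdomo, J. C., Umenberger, J. & Simchowitz, M. (2021) Stabilizing dynamical systems via policy gradient methods. In *Advances in Neural Information Processing Systems*. arXiv:2110.06418.

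[13] Zhang, X. & Başar, T. (2023) Revisiting LQR control from the perspective of receding-horizon policy gradient. arXiv:2302.13144.

[14] Zhao, F., Chiuso, A. & Dörfler, F. (2025) Policy gradient adaptive control for the LQR: Indirect and direct approaches. arXiv:2505.03706.
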